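# Learning to Collude When No Collusive Equilibrium Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the equilibria of a repeated game do not bound the collusion of reinforcement learners. We study linear oligopolies in which firms observe only a noisy signal of their aggregate action, such as the market price. In a duopoly with enough noise, no perfect public equilibrium yields more than the competitive joint profit, at any discount factor. For every noise level we nevertheless construct a finite, payoff-irrelevant state variable on which patient, independent actor-critic learners come arbitrarily close to monopoly profits. They do so with probability one, from every initial policy, and even if their critics are exact. Play looks like a settled cartel in almost all periods. It is supported by policies that never stop oscillating in rarely visited states.

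**JEL classification.** C73, D43, D83.
**Keywords.** Reinforcement Learning, Collusion, Imperfect Monitoring, Stochastic Approximation.

## 1. Introduction

Which payoffs can reinforcement learning (RL) algorithms sustain in a repeated game? Possnig (2022) takes up this question for actor-critic learners that choose continuous actions and condition on a finite state variable. Their policies track a state-dependent best response dynamic, whose stable equilibria can be learned and whose unstable ones cannot. Learning then acts as equilibrium selection. That paper notes that the dynamic may also cycle, and sets this case aside.

The selection view suggests a safeguard. Rational firms cannot collude if they see only a sufficiently noisy market price. If algorithms merely select among equilibria, such a market is safe from them too. We show that it is not.

1. For any level of noise, there is a state variable computed from past public signals under which patient learners almost surely approach the monopoly outcome (Theorem 1).
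2. This includes markets in which every perfect public equilibrium is at best competitive (Proposition 1 and Corollary 1).
3. Noise does keep competition stable under every state variable if it is large relative to the learners' patience (Proposition 3).

A cartel fails under noisy monitoring because of its best continuation state. No further reward is available there, so incentives must come from punishment, and punishment is triggered too often by chance. Learners escape this argument because policies adjust with a lag. In a state where incentives were strong a moment ago, rivals still restrain themselves, and an exact critic correctly reports a high value. If states take turns in this role, the currently best state never has to supply its own incentives. We make the learners generate the required oscillation themselves, and we confine it to states that are rarely visited.

### Relation to the Literature

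Possnig (2023) gives conditions under which the static equilibrium is not learned and a collusive equilibrium is learned with positive probability. Askenazi-Golan et al. (2024) prove folk theorems for RL through local convergence to strict equilibria. Wang and Wu (2026) design a learning rule whose stochastically stable states are collusive approximate equilibria, given sufficiently accurate monitoring. These results concern collusion that the repeated game already supports.

Supra-competitive outcomes without equilibrium support are known when value estimates are stale or misspecified (Hansen, Misra, and Pai 2021; Banchio and Mantegazza 2022). Our critics may be exact. Kleinberg et al. (2011) construct a static game in which cycling learners outperform its Nash equilibria. In our games, memoryless learning converges to the Nash equilibrium. Zhang et al. (2023) steer learners with payments, whereas our state variable never affects payoffs. To our knowledge, Theorem 1 is the first result in which learners with correct value functions collude in a market where public equilibria cannot.

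Proposition 1 adapts the argument of Radner, Myerson, and Maskin (1986) and Abreu, Milgrom, and Pearce (1991); see also Sannikov and Skrzypacz (2007). The proof of Theorem 1 borrows three further ideas:

- The half-space method of Fudenberg and Levine (1994) and Fudenberg, Levine, and Maskin (1994), used with a finite horizon as in Hörner and Renault (2023). Our continuation values are functions of learning time.
- The simulation of polynomials by coin tosses, as in Bernoulli factories (Keane and O'Brien 1994).
- The passivity method for feedback loops with saturation (Khalil 2002).

Section 2 sets up the model and Section 3 states the main results. Section 4 builds the state variable, Section 5 discusses the implications, and Section 6 concludes. Full proofs are in Appendix A.

## 2. Modelling the Market and the Learners

### 2.1. Mathematical Preliminaries

A *complete solution* of a differential equation is a bounded solution defined for all $t\in\mathbb R$. A rest point is *hyperbolic* if its Jacobian has no eigenvalue on the imaginary axis. It is *linearly unstable* if some eigenvalue has positive real part. A compact invariant set is *internally chain transitive* (ICT) if any two of its points can be joined, within the set, by arbitrarily long orbit segments and arbitrarily small jumps.

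A *stable filter* is a causal convolution operator with a proper rational transfer function whose poles have negative real parts. Stable filters act on bounded functions on $\mathbb R$, and composing them multiplies their transfer functions.

Consider a bounded adapted recursion $x_{n+1}=x_n+\alpha_n[F(x_n)+r_{n+1}+M_{n+1}]$. Assume that $F$ is Lipschitz, that $(M_n)$ is a bounded martingale difference sequence, and that the deterministic steps $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. We use two known results.

**Fact 1** (Benaïm 1999, Propositions 4.1–4.2 and Theorem 5.7). *If $r_n\to0$ almost surely, the limit set of $(x_n)$ is almost surely ICT for $\dot x=F(x)$.*

**Fact 2** (Raimond and Tarrès 2023, Theorem 2.2.4). *Let $x^*$ be a linearly unstable rest point near which $F$ is $C^2$. Suppose that $\sum\|r_n\|^2<\infty$ almost surely, and that the conditional covariance of $M_{n+1}$ is uniformly positive definite when $x_n$ is near $x^*$. Then $P[x_n\to x^*]=0$.*

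### 2.2. The Game

There are $N\ge2$ firms. Actions and profits are measured relative to the static Nash equilibrium, and higher actions are more collusive. Firm $i$ chooses $a_i\in[-k,k]$. With $X=\sum_ja_j$ and $Y_i=X-a_i$, its expected profit is
$$u_i(a)=\beta Y_i-a_i^2-\gamma a_iY_i,\qquad \beta>0,\quad -\tfrac1{N-1}<\gamma\le1 .$$
Put $L=1+(N-1)\gamma>0$. If all firms play $c$, each earns $U(c)=(N-1)\beta c-Lc^2$. Joint profit is maximal at the monopoly action $c^M=(N-1)\beta/(2L)$. We maintain the following assumption.

**Assumption 1.** $k\ge c^M\max\{1,\sqrt{2L}\}$.

After each period, firms observe a public signal $y\in\{-1,+1\}$ with
$$P[y=1\mid a]=\tfrac12(1+\eta X),\qquad 0<\eta\le \tfrac1{2Nk}.$$
A small $\eta$ means a noisy signal.

**Example 1.**

1. *Cournot.* Let $N\in\{2,3\}$ and $q_i\in[0,\frac2{N+1}]$. The price net of cost is either high or low, with mean $1-\sum_iq_i$. Then $a_i=\frac1{N+1}-q_i$, $\beta=k=\frac1{N+1}$ and $\gamma=1$.
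2. *Differentiated Bertrand.* Let $N$ be arbitrary. Demand is $1-p_i+\frac\sigma{N-1}\sum_{j\ne i}p_j$ with $0<\sigma\le\frac23$, and $p_i\in[0,\frac2{2-\sigma}]$. The signal reports total sales. Then $k=\frac1{2-\sigma}$, $\beta=\frac{\sigma k}{N-1}$ and $\gamma=-\frac\sigma{N-1}$.

Both examples satisfy Assumption 1.

**Definition 1.** *A state variable is a finite set $S$ together with distributions $\pi_s^+,\pi_s^-$ on $S$ for each $s\in S$. After signal $y$ in state $s$, the next state is publicly drawn from $\pi_s^y$. The resulting chain must be irreducible.*

A policy profile is a point $x\in E=[-k,k]^{N\times S}$. Since states do not affect payoffs, the competitive policy $x=0$ is an equilibrium under every state variable.

### 2.3. A Class of Reinforcement Learners

Let $P_{ss'}(a)$ be the transition kernel and $\delta\in(0,1)$ the discount factor. As in Possnig (2022), firm $i$'s critic targets
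$$Q_i(s,a_i)=u_i(a_i,x_{-i}(s))+\delta\sum_{s'}P_{ss'}(a_i,x_{-i}(s))V_i(s'),\qquad V_i(s)=\max_{a_i}Q_i(s,a_i).$$
Up to a term independent of $a_i$, this equals $u_i+\theta_i(s)a_i$. We call
$$\theta_i(s)=\tfrac{\delta\eta}2\langle\pi_s^+-\pi_s^-,V_i\rangle$$
the *incentive*. The unique greedy action is
$$B_i(s;x)=\operatorname{sat}\Big(\frac{\theta_i(s)-\gamma Y_i(s)}2\Big),$$
where sat is the projection onto $[-k,k]$. The state-dependent best response field $F_\delta(x)=B(x)-x$ is Lipschitz.

**Definition 2.** *Actor-critic learners with bias $g\in C^2$ generate an adapted sequence in $E$ with*
$$x_{n+1}=x_n+\alpha_n\big[B(x_n)+g(x_n)+r_{n+1}-x_n+M_{n+1}\big].$$
*The steps $\alpha_n$ and exploration shocks $M_n$ are as in Section 2.1. The conditional covariance of $M_{n+1}$ is uniformly positive definite when $\|x_n\|_\infty\le k/2$. The estimation errors satisfy $\sum\|r_n\|^2<\infty$ almost surely.*

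Each firm updates its own coordinates. Exact critics correspond to $g=0$ and $r_n=0$.

**Remark 1.** The condition on $r_n$ is stronger than the one in Possnig (2022). Beyond $r_n\to0$, it is used only to exclude convergence to an unstable rest point.

## 3. Limiting Behavior

We first record what rational firms can achieve. Equilibria may use mixed actions, public randomization and unbounded memory.

**Proposition 1.** *Suppose $2(N-1)\beta\eta\le1$, and either $N=2$ or $(1-\gamma)k^2\ge NU(c^M)$. Then for every $\delta\in(0,1)$, every perfect public equilibrium has joint profit at most zero, the competitive level.*

**Proof Sketch of Proposition 1.** Raising the aggregate action requires joint continuation profit to vary with the signal. Near the best equilibrium, this variation costs at least as much as it earns.

**Theorem 1.** *Fix any admissible $\eta$, any $c\in(0,c^M]$ and any $\varepsilon>0$. There are a state variable, $\bar\delta<1$ and $\bar g>0$ with the following property. Take $\delta\in[\bar\delta,1)$, any actor-critic learners with $\|g\|_{C^1}\le\bar g$, and any initial policy. Then with probability one, for all large $n$, the stationary distribution induced by $x_n$ gives mass greater than $1-\varepsilon$ to states in which every firm's action is within $\varepsilon$ of $c$.*

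**Proof Sketch of Theorem 1.** One part of the state space makes the policies oscillate with a known frequency and amplitude. From this oscillation we produce continuation values that are prescribed periodic functions of learning time. A ball of such functions can be sustained with profit $U(c)$ per period. Near the center of the ball the firms play $c$, and the process rarely leaves that region.

**Corollary 1.** *Under the conditions of Proposition 1, for every $\varepsilon>0$ there is a state variable such that, for all $\delta$ near one, two things hold. No perfect public equilibrium yields more than competitive joint profit. Yet from every initial policy, each learner's long-run average profit under $x_n$ almost surely exceeds $U(c^M)-\varepsilon$ for all large $n$, provided the bias is small.*

This follows by taking $c=c^M$. It applies to the Cournot duopoly of Example 1 for every admissible $\eta$.

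**Remark 2.** Any bounded signal whose mean is a nonconstant affine function of $X$ can be garbled into $y$ for small $\eta$. Theorem 1 therefore holds for all such signals.

## 4. The State Variable

### 4.1. Gates

A *gate* is a state with a sojourn time $\tau$ and two *exits* $\ell^+,\ell^-$, which are lotteries over states. Each period the process leaves the gate with probability $1/\tau$, independently of the signal $y$. When it leaves, it takes exit $\ell^y$.

**Definition 3.** *A circuit is a state variable made of gates, with a distinguished root $s_0$ and a duration function $D$ such that $D(s)=\tau+D(\ell^+)=\tau+D(\ell^-)$ at every gate $s$. Functions of states are extended linearly to lotteries, and an exit to the root counts as zero.*

Thus $D$ is the expected time until the next exit to the root, whatever the firms do. Let $W_i(s)$ be the largest expected undiscounted profit that firm $i$ can collect until then against $x_{-i}$. In vector notation, the Bellman equation at a gate is
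$$W(s)=\frac{W(\ell^+)+W(\ell^-)}2+\tau H,\qquad \theta=\frac\eta{2\tau}\big(W(\ell^+)-W(\ell^-)\big),\tag{1}$$
where
$$b=\operatorname{sat}\Big(\frac{\theta-\gamma Y}2\Big),\qquad H_i=(\beta+\theta_i)Y_i+b_i(\theta_i-\gamma Y_i-b_i).\tag{2}$$
Let $F_1$ be the Lipschitz field given at each gate by
$$\dot x=b-x.\tag{3}$$
Multiplying all sojourn times by a constant leaves $F_1$ unchanged. We may therefore use any $\tau>0$ and rescale at the end so that all $\tau\ge1$.

**Lemma 1.** *In a circuit, $F_\delta\to F_1$ uniformly on $E$ as $\delta\to1$. On a fixed neighborhood of $0$, these fields are smooth for $\delta$ near one and converge in $C^1$.*

From now on $t$ denotes learning time, and values are regarded as functions of $t$ along complete solutions of $F_1$. Let $G$ be the stable filter that acts on multiples of $\mathbf 1$ and on zero-sum vectors, respectively, by
$$G_+(z)=\frac{N-1}{2z+1+L},\qquad G_-(z)=\frac{-1}{2z+2-\gamma}.$$
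Call an incentive path $\theta(\cdot)$ *unsaturated* if $\|(1-\gamma G)\theta\|_\infty\le2k$.

**Lemma 2.** *For each bounded continuous $\theta(\cdot)$, the system (2)–(3) has exactly one complete solution. It is odd in $\theta$, and continuous in $\theta$ under bounded, locally uniform convergence. If $\theta$ is unsaturated, then $Y=G\theta$ and, with componentwise products,*
$$H[\theta]=\beta G\theta+K(\theta),\qquad K(\theta)=\theta\,G\theta+\tfrac14(\theta-\gamma G\theta)^2.\tag{4}$$

### 4.2. Filters and a Clock

Two lotteries *carry* the function $f$ if they have equal durations and values $m\pm f$ for some function $m$. By (1), the common term $m$ never affects incentives. Put $I=[-1/(\eta\beta),1/(\eta\beta)]$.

**Lemma 3.** *Let $p$ be a real polynomial with $|p|<1$ on $I$, and let $C>0$. In front of any two lotteries of equal duration one can place a finite acyclic network of gates with two entry lotteries, such that the following holds. Whenever the given lotteries carry $f$ with $\|f\|_\infty\le C$, the entry lotteries carry $p(G)f$.*

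**Proof Sketch of Lemma 3.** Up to a quadratic term, which can be cancelled, a gate acts like a coin with bias $(1+\eta\beta G)/2$. Repeated tosses produce Bernstein polynomials in $G$.

The bound on $p$ applies only on a real interval. At a frequency $\omega\ne0$ the number $G_+(\mathrm i\omega)$ is not real. Oscillating value differences can therefore be amplified as much as we like, however small $\eta$ is. Feeding such an amplifier back into itself gives a clock.

**Proposition 2.** *For each $\omega>0$ there are a nonzero sinusoid $f^*(t)=a^*\cos(\omega t)\mathbf 1$ and a sequence of clocks. Each clock is a set of gates that exits only to itself and to the root. It contains two gates $s_+,s_-$ with a common duration, which is the same for all the clocks. Each clock has a continuous function $h$ of its policies and a threshold $\rho>0$ such that, along complete solutions:*

*(a) If $h(x(0))\ge\rho$, then $h(x(t))>\rho$ for all $t>0$.*

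*(b) If $h\le\rho$ at all times, the clock's policies are identically zero.*

*(c) Choose for each clock a solution with $h\ge\rho$ at all times. The functions carried by $s_\pm$ are uniformly bounded, and a subsequence converges locally uniformly to a time shift of $f^*$.*

*(d) The rest point $0$ of each clock is hyperbolic and linearly unstable.*

**Proof Sketch of Proposition 2.** We tune the loop so that it preserves sinusoids of frequency $\omega$ and damps everything else. Hitting the bounds $\pm k$ dissipates energy. With a slightly larger gain, small oscillations grow until they reach those bounds, and this fixes the amplitude.

### 4.3. Periodic Promises

Let $\mathcal P$ be the five-dimensional space of real trigonometric polynomials in $\omega t$ of degree at most two. We identify a scalar function with the symmetric vector it defines.

**Lemma 4.** *Let $0<c<c^M$, and let $\omega$ be large enough. For every nonzero linear functional $\phi$ on $\mathcal P$, there is an unsaturated $\theta\in\mathcal P$ of degree at most one with*
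$$\phi(\theta)=0,\qquad \phi\big(H[\theta]-U(c)\big)>0.$$

This is where learners and rational firms part. For constant functions, $\phi(\theta)=0$ would force $\theta=0$, and hence competitive play. Periodic incentives can satisfy the constraint and still support collusion.

## 5. Equilibrium Selection Reconsidered

Under the conditions of Proposition 1, every rest point of $F_\delta$ has long-run average joint profit at most zero. Unbiased learners in Corollary 1 therefore do not converge when $\varepsilon<U(c^M)$. An analysis confined to equilibria, stable or not, would miss an outcome that occurs with probability one.

The nonconvergence is hard to see in market data. In almost all periods each firm plays nearly $c$, and this is nearly its greedy action under the true $Q$-function. A firm that undercuts makes the low signal more likely and loses continuation profit, as in an ordinary cartel.

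Noise still matters, but it has to be measured against patience.

**Proposition 3.** *If $\delta\eta\beta(N-1)<\sqrt{1-\delta^2}$, the competitive policy is asymptotically stable for $F_\delta$ under every state variable.*

**Proof Sketch of Proposition 3.** A variance decomposition in the spirit of Sugaya and Wolitzky (2023) bounds the response of incentives to policies. The bound does not depend on the state space.

### 5.1. Discussion

Theorem 1 is an existence result. Its state variable is large, uses public randomization and is built from knowledge of the game. It is best thought of as a market indicator published by a platform or data vendor. The publisher needs no firm-level data, makes no payments and recommends no actions. We do not claim that a short window of past prices has the same effect.

The construction uses linear demand and an action interval centered at the Nash equilibrium. Its final step (Appendix A.7, Step 4) needs only a Lipschitz field that is uniformly close to $F_1$, and is $C^2$ and $C^1$-close to it near zero. The conclusion therefore survives small smooth perturbations of payoffs, including asymmetric ones. General nonlinear demand remains open.

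## 6. Conclusion

In linear oligopolies, patient actor-critic learners can be led to the monopoly outcome by an arbitrarily noisy aggregate signal, almost surely and from any starting point. This holds even where no public equilibrium improves on competition. Showing that a market cannot sustain a rational cartel is therefore not enough to rule out algorithmic collusion. One must also examine the state variables that the algorithms use.

## References

Abreu, D., P. Milgrom, and D. Pearce (1991). "Information and timing in repeated partnerships". *Econometrica* 59.

Askenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725.

Banchio, M. and G. Mantegazza (2022). "Artificial intelligence and spontaneous collusion". Working paper.

Benaïm, M. (1999). "Dynamics of stochastic approximation algorithms". *Séminaire de Probabilités XXXIII*.

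Fudenberg, D. and D. Levine (1994). "Efficiency and observability with long-run and short-run players". *Journal of Economic Theory* 62.

Fudenberg, D., D. Levine, and E. Maskin (1994). "The folk theorem with imperfect public information". *Econometrica* 62.

Hansen, K., K. Misra, and M. Pai (2021). "Algorithmic collusion: Supra-competitive prices via independent algorithms". *Marketing Science* 40.

Hörner, J. and J. Renault (2023). "A folk theorem for finitely repeated games with public monitoring". TSE Working Paper 23-1473.

Keane, M. and G. O'Brien (1994). "A Bernoulli factory". *ACM Transactions on Modeling and Computer Simulation* 4.

Khalil, H. (2002). *Nonlinear Systems*. 3rd ed. Prentice Hall.

Kleinberg, R., K. Ligett, G. Piliouras, and É. Tardos (2011). "Beyond the Nash equilibrium barrier". *Innovations in Computer Science*.

Possnig, C. (2022). "Deep learning to collude". Working paper, University of British Columbia.

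Possnig, C. (2023). "Reinforcement learning and collusion". Working paper, University of Waterloo.

Radner, R., R. Myerson, and E. Maskin (1986). "An example of a repeated partnership game with discounting and with uniformly inefficient equilibria". *Review of Economic Studies* 53.

Raimond, O. and P. Tarrès (2023). "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes". arXiv:2311.02978.

Sannikov, Y. and A. Skrzypacz (2007). "Impossibility of collusion under imperfect monitoring with flexible production". *American Economic Review* 97.

Sugaya, T. and A. Wolitzky (2023). "Monitoring versus discounting in repeated games". *Econometrica* 91.

W.-H. Wang and M. Wu, listed as Wang, H. and M. Wu (2026). "How learning selects equilibria and when it leads to collusion". arXiv:2610.36306.

Zhang, B. H. et al. (2023). "Steering no-regret learners to a desired equilibrium". arXiv:2306.05221.

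## Appendix A. Proofs

### A.1. Proof of Proposition 1

Normalize payoffs by $1-\delta$, and let $\bar w$ be the supremum of joint profit over perfect public equilibria. Fix an equilibrium and condition on any initial public randomization. Let $w_i^\pm$ be the continuation payoffs after the first signal. Firm $i$ maximizes the expectation of $u_i+\theta_ia_i$, where
$$\theta_i=\frac{\delta\eta}{2(1-\delta)}(w_i^+-w_i^-).$$
This objective is strictly concave, so first-period actions are pure. Write $\Theta=\sum_i\theta_i$, and note that
$$\sum_iu_i=NU(X/N)-(1-\gamma)\sum_i(a_i-X/N)^2 .$$

Suppose $\sum_iu_i>0$. Then $X>0$. Moreover, no firm plays $-k$. For $N=2$ this follows from $X>0$, and otherwise from $(1-\gamma)k^2\ge NU(c^M)$. The first-order conditions then give $\theta_i\ge2a_i+\gamma Y_i$ for all $i$, so $\Theta\ge(1+L)X\ge X$. Hence in every case
$$\sum_iu_i\le(N-1)\beta|\Theta|.$$

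Each signal has probability at least $1/4$. Expected joint continuation profit is therefore at most $\bar w-\frac{1-\delta}{2\delta\eta}|\Theta|$. Joint profit is thus at most
$$(1-\delta)\Big((N-1)\beta-\frac1{2\eta}\Big)|\Theta|+\delta\bar w\le\delta\bar w .$$
Taking the supremum gives $\bar w\le0$. ∎

### A.2. Proof of Lemma 1

Fix a firm, and put $w=V-V(s_0)$ and $v=(1-\delta)V(s_0)$. Then $|v|\le\|u\|_\infty$ and
$$v+w(s)=\max\{u+\delta Pw\},\qquad w(s_0)=0.\tag{5}$$
So for $s\ne s_0$, $w(s)$ is the optimal expected discounted sum of $u-v$ until $s_0$ is reached. Both signals always have probability at least $1/4$, so this hitting time has exponential tails, uniformly over strategies. Consequently
$$w(s)=W(s)-vD(s)+O(1-\delta)$$
uniformly in $x$. The two exits of a gate have equal durations, so $vD$ cancels from every incentive. This proves uniform convergence.

Near $(x,w)=(0,0)$ the maximizer in (5) is interior, and the right side is polynomial in $(x,w,\delta)$. At $x=0$ and $\delta=1$, the derivative of (5) in the unknowns is $(w,v)\mapsto w-Pw+v\mathbf 1$. By irreducibility it is invertible on $\{w(s_0)=0\}$. The implicit function theorem gives a solution that is smooth in $(x,\delta)$ near $(0,1)$. For $\delta<1$ it is the unique solution of (5). The second claim follows. ∎

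### A.3. Proof of Lemma 2

Let $d$ be the difference of two solutions with the same $\theta$. If $\gamma\le0$, then $b$ is a $\frac12$-contraction in $x$ for the maximum norm. So $\|d\|_\infty$ decays at rate at least $\frac12$.

If $\gamma\in(0,1]$, put $d_0=-\sum_{i\ge1}d_i$. There are $c_i(t)\in[0,\frac12]$ such that
$$\dot d_i=-(1-c_i)d_i+c_id_0,\qquad \dot d_0=\sum_{i\ge1}\big(\tfrac12-c_i\big)d_i-\Big(\tfrac12+\sum_{i\ge1}c_i\Big)d_0 .$$
Hence $\sum_{i\ge0}|d_i|$ decays at rate at least $\frac12$.

In both cases there is at most one complete solution. The Arzelà–Ascoli theorem gives existence and, together with uniqueness, continuity. Oddness holds because sat is odd.

If $\theta$ is unsaturated, the complete solution of the linear equation $\dot x=(\theta-\gamma Y)/2-x$ also solves (3). It has $Y=G\theta$ and $\theta-\gamma Y=2b$. Substituting in (2) gives (4). ∎

### A.4. Proof of Lemma 3

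Write $A^\pm=(1\pm\eta\beta G)/2$.

*One step.* Suppose $M$ lotteries of equal duration have values $m+w_1,\dots,m+w_M$, with a known bound on the $w_j$. Given $\epsilon\in(0,1)$, we construct, for all ordered pairs $(j,l)$, lotteries of equal duration with values
$$m'+(1-\epsilon)(A^+w_j+A^-w_l).\tag{6}$$

Put $K_{jl}=K(\eta(w_j-w_l)/2)$. Choose sojourn times with $\tau/\tau'=(1-\epsilon)M^2/\epsilon$, both so large that all incentives below are unsaturated. By (1) and (4):

- The *main gate*, with sojourn $\tau$ and exits $(j,l)$, has value $m+A^+w_j+A^-w_l+K_{jl}/\tau$.
- The *corrector* is the fair lottery between two gates with sojourn $\tau'$, one with exits $(j,l)$ and one with exits $(l,j)$. It has value $m+(w_j+w_l)/2+K_{jl}/\tau'$.
- The *blank* is a gate with sojourn $\tau'$, both of whose exits are the fair mixture of $j$ and $l$. It has value $m+(w_j+w_l)/2$.

The new lottery for $(j,l)$ puts mass $1-\epsilon$ on its main gate. It puts mass $\epsilon/M^2$ on its own blank and on the corrector of each other pair. Its quadratic terms sum to $(1-\epsilon)\sum_{j',l'}K_{j'l'}/\tau$, which does not depend on $(j,l)$. Neither do its duration and the remaining terms from the correctors and the blank. This proves (6).

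*Iteration.* For large $n$, write $p$ in the Bernstein basis of $I$:
$$p(G)=\sum_{j=0}^nc_j\binom nj(A^+)^j(A^-)^{n-j}.$$
The coefficients $c_j$ differ by $O(1/n)$ from the values of $p$ at equally spaced points of $I$. So we can fix $n$, and then $\epsilon$, such that all $c_j'=(1-\epsilon)^{-n}c_j$ lie in $[-1,1]$.

Mixtures of the two given lotteries have values $m\pm c_j'f$. Apply the step $n$ times to the two families together, combining neighboring indices within each family. This yields the values $m''\pm p(G)f$. ∎

### A.5. Proof of Proposition 2

**Step 1: the polynomial.** Let $\mathbb D_\pm$ be the closure of the image of the right half-plane under $G_\pm$. These are discs with real centers that touch only at $0$. On $\mathbb D=\mathbb D_+\cup\mathbb D_-$, the real part of $1-\gamma\zeta$ is bounded below by a positive constant. Indeed, $1-\gamma G_\pm(z)=(2z+2)/(2z+c_\pm)$ with $c_\pm>0$.

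Put $\zeta_0=G_+(\mathrm i\omega)$, which is not real. Define the rational function $\Lambda$ by
$$\Lambda(G_+(z))=\frac z{z^2+\omega^2}.$$
Its only poles are $\zeta_0$ and $\bar\zeta_0$. It vanishes at $0$, and $\operatorname{Re}\Lambda\ge0$ on $\mathbb D_+$. For small $\mu>0$, the function
$$\Phi^0(\zeta)=\frac1{1-\gamma\zeta+\mu\Lambda(\zeta)}$$
is therefore holomorphic near $\mathbb D$. It satisfies $\operatorname{Re}\Phi^0\ge c_0|\Phi^0|^2$ on $\mathbb D$, with $c_0>0$ independent of $\mu$. Its only zeros there are simple ones at $\zeta_0,\bar\zeta_0$.

We can write $\Phi^0=(1-\zeta q^0)/(1-\gamma\zeta)$ with $q^0=\mu\Lambda\Phi^0/\zeta$. On $\mathbb D\cap\mathbb R$ we have $q^0=O(\mu)$. Fix $\mu$ small. Then enlarge the two discs slightly to a compact set $\mathbb D'$ on which $q^0$ is holomorphic, with $|q^0|<\eta\beta/8$ on $\mathbb D'\cap\mathbb R$. Extend $q^0$ continuously to $I\setminus\mathbb D'$ by constants.

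The complement of $\mathbb D'\cup I$ is connected. By Mergelyan's theorem, $q^0$ is a uniform limit of polynomials $q$ on this set, and by symmetry these can be taken real. After adding real cubics that tend to zero, $q-q^0$ vanishes to second order at $\zeta_0$ and $\bar\zeta_0$. Then $|q-q^0|\le o(1)|\Phi^0|^2$ on $\mathbb D$.

Define
$$\Phi_\kappa(\zeta)=\frac{1-\kappa\zeta q(\zeta)}{1-\gamma\zeta}.$$
A sufficiently good approximation $q$ has the following properties:

- $|q|<\eta\beta/4$ on $I$, and $\operatorname{Re}\Phi_1\ge0$ on $\mathbb D$.
- The only zeros of $\Phi_1$ in $\mathbb D$ are $\zeta_0,\bar\zeta_0$, and there $\Phi_1$ agrees with $\Phi^0$ to first order.

**Step 2: the loop.** Take two gates $s_+,s_-$ with sojourn time $1$. Place in front of them the network of Lemma 3 for $p=4q/(\eta\beta)$ and $C=\beta Nk$. For $\kappa$ near $1$, mix its two entry lotteries to obtain lotteries $\ell_\kappa^\pm$ that carry $\frac\kappa2p(G)f$ when $s_\pm$ carry $f$.

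On leaving $s_\pm$ after signal $y$, the process goes to the root with probability $\frac12$, and to $\ell_\kappa^{\pm y}$ otherwise. The durations satisfy Definition 3 and do not depend on $\kappa$. Discard any gate that cannot be reached from $s_\pm$.

Write $\theta,Y,b$ for the quantities at $s_+$ along a complete solution. The incentive at $s_-$ is $-\theta$. By Lemma 2 the policies at the two gates are opposite. All terms of $H$ other than $\beta Y$ are even, so $s_\pm$ carry $f=\beta Y$, whether or not the gates saturate. In particular $\|f\|_\infty\le C$. Lemma 3 and (1) now give
$$\theta=\kappa q(G)Y.$$

Let $\xi=(\theta-\gamma Y)/2-b$ be the part of the response that is removed by saturation, and put $\psi=\theta-2\xi$. Equation (3) reads $\dot x=(\psi-\gamma Y)/2-x$. So $Y=G\psi$ and $2b=(1-\gamma G)\psi$, and therefore
$$\xi=-\Phi_\kappa(G)b.\tag{7}$$
The functions $Y,\theta,b,\xi$ are bounded and Lipschitz, uniformly over complete solutions and over $\kappa$ near $1$.

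For such $\kappa$, the transfer function $1/\Phi_\kappa(G)$ has two simple poles $\lambda_\kappa,\bar\lambda_\kappa$ near $\pm\mathrm i\omega$, both on the symmetric component. Its other poles stay uniformly in the left half-plane. With $\Pi$ the orthogonal projection onto $\mathbf 1$, partial fractions give
$$\frac1{\Phi_\kappa(G)}=\frac12\Big(\frac{\mu_\kappa}{z-\lambda_\kappa}+\frac{\bar\mu_\kappa}{z-\bar\lambda_\kappa}\Big)\Pi+1-R_\kappa .\tag{8}$$
Here $R_\kappa$ is a strictly proper stable filter, whose kernel is bounded and decays exponentially, uniformly in $\kappa$.

By Step 1, $\lambda_1=\mathrm i\omega$ and $\mu_1=\mu>0$. At $\kappa=1$ the pole term is thus purely imaginary on the imaginary axis, so $1-R_1$ has nonnegative real part there. Implicit differentiation gives
$$\frac{d\lambda_\kappa}{d\kappa}\Big|_{\kappa=1}=\frac\mu{2(1-\gamma\zeta_0)} .$$
Hence $\operatorname{Re}\lambda_\kappa>0$ for $\kappa$ slightly above $1$.

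Let $b_{\rm av}$ and $\xi_{\rm av}$ denote averages over firms. Define $Z$ by applying the stable filter $\mu_\kappa\Phi_\kappa(G_+(z))/(z-\lambda_\kappa)$ to $b_{\rm av}$. Then $Z$ is bounded, and (7)–(8) yield
$$\dot Z=\lambda_\kappa Z-\mu_\kappa\xi_{\rm av},\qquad b+\xi=(\operatorname{Re}Z)\mathbf 1+R_\kappa\xi.\tag{9}$$

**Step 3: the case $\kappa=1$.** We show that $\xi\equiv0$ and $|Z|\le k$. Since $\xi\cdot b=k\|\xi\|_1$, (9) gives
$$\frac d{dt}|Z|^2=-\frac{2\mu}N\Big(k\|\xi\|_1+\xi\cdot(1-R_1)\xi\Big).$$

Put $\chi(t)=\sup_{t'\le t}\|\xi(t')\|_\infty$, and integrate over $[t_0,t]$. By Plancherel's theorem, the restriction of $\xi$ to $[t_0,t]$ contributes a nonnegative amount to $\int\xi\cdot(1-R_1)\xi$. The part of $\xi$ before $t_0$ contributes $O(\chi(t_0))$. So
$$|Z(t)|^2+\frac{2\mu k}N\int_{t_0}^t\|\xi\|_1\le|Z(t_0)|^2+O(\chi(t_0)).\tag{10}$$

Thus $\xi$ is integrable. Since it is Lipschitz, $\chi(t)\to0$ as $t\to-\infty$. By (9), $Z(t)e^{-\mathrm i\omega t}$ then has a limit at $-\infty$. This limit has modulus at most $k$, because $\operatorname{Re}Z=b_i+o(1)$ there. Letting $t_0\to-\infty$ in (10) gives $|Z|\le k$ at all times. Consequently
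$$|\xi_i|=(|b_i+\xi_i|-k)^+\le|(R_1\xi)_i|.\tag{11}$$

Before time $t$, $\xi$ can be nonzero only when $|\operatorname{Re}Z|\ge k-O(\chi(t))$. As $t\to-\infty$, these times make up a vanishing fraction of each period. The kernel of $R_1$ is bounded and decays exponentially, so (11) implies $\chi(t)\le o(1)\chi(t)$. Hence $\xi$ vanishes on a left half-line. Gronwall's inequality applied to (11) then gives $\xi\equiv0$.

So at $\kappa=1$, every complete solution has $b=\operatorname{Re}(Z(0)e^{\mathrm i\omega t})\mathbf 1$ with $|Z(0)|\le k$.

**Step 4: the case $\kappa>1$.** As $\kappa\downarrow1$, complete solutions have locally uniform subsequential limits, and these solve the equations for $\kappa=1$. The same is true of their time shifts. By Step 3, $\|\xi\|_\infty\to0$ uniformly over complete solutions.

Fix $\rho\in(0,k)$. Take $\kappa>1$ so close to $1$ that $\|R_\kappa\xi\|_\infty<(k-\rho)/2$ on all complete solutions. Whenever $|Z|\le(k+\rho)/2$, equation (9) forces $\xi=0$, and $|Z|$ grows at the exponential rate $\operatorname{Re}\lambda_\kappa>0$.

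For any policy $x$ of the clock, define
$$h(x)=\Big|\mu_\kappa\int_0^\infty e^{-\lambda_\kappa t}\xi_{\rm av}(t)\,dt\Big|,$$
where $\xi$ is evaluated along the forward solution from $x$. This function is continuous. By (9) and the boundedness of $Z$, it equals $|Z|$ on complete solutions. Property (a) follows.

If $|Z|\le\rho$ at all times, exponential growth forces $Z\equiv0$. Then $b\equiv0$ and $f\equiv0$. So all incentives and policies in the clock vanish, which is (b).

For (c), let $\rho\uparrow k$ and $\kappa\downarrow1$. By Step 3, every subsequential limit has $b=k\cos(\omega t+\varphi)\mathbf 1$ for some $\varphi$. The carried function $\beta Y$ is then a sinusoid of amplitude $a^*=\beta(N-1)k/\sqrt{1+\omega^2}$.

For (d), linearize (1)–(3) at $0$. This removes the saturation and replaces $H$ by $\beta Y$. Consider a solution proportional to $e^{zt}$ with $\operatorname{Re}z\ge0$. Every gate has $Y=G(z)\theta$. Passing once around the loop shows that the incentive at $s_+$ determines the solution, and is subject only to
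$$\theta=\kappa G(z)q(G(z))\theta .$$
This equation has a nonzero solution exactly when $z\in\{\lambda_\kappa,\bar\lambda_\kappa\}$. Both numbers have positive real part, so (d) holds. ∎

### A.6. Proof of Lemma 4

Parametrize symmetric incentives by the response $b=b_0+\operatorname{Re}(b_1e^{\mathrm i\omega t})$, with $b_0\in\mathbb R$ and $b_1\in\mathbb C$. Put $J=(N-1)/(1+\mathrm i\omega)$. Then
$$Y=(N-1)b_0+\operatorname{Re}(Jb_1e^{\mathrm i\omega t}),\qquad \theta=(1+L)b_0+\operatorname{Re}\big((2+\gamma J)b_1e^{\mathrm i\omega t}\big).$$
The incentive is unsaturated when $|b_0|+|b_1|\le k$. Expanding $H=\beta Y+\theta Y+b^2$ gives
$$H=Nb_0\theta+U(b_0)+\big(\beta+(1+L-\gamma)b_0\big)\operatorname{Re}(Jb_1e^{\mathrm i\omega t})+\tfrac12A_0|b_1|^2+\tfrac12\operatorname{Re}(A_2b_1^2e^{2\mathrm i\omega t}),\tag{12}$$
where
$$A_0=1+\frac{(N-1)(1+L)}{1+\omega^2}\ge1,\qquad A_2=1+(2+\gamma J)J.$$
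For large $\omega$ we have $A_2\ne0$.

Extend $\phi$ complex-linearly and write $\phi_j=\phi(e^{\mathrm ij\omega t})$. There are three cases.

*Case $\phi_0<0$.* Take $\theta=0$. Then $H=0$, and the claim follows from $U(c)>0$.

*Case $\phi_0=0$.* Take $b_0=0$. If $\phi_1=0$, choose a small $b_1$ with $\operatorname{Re}(A_2b_1^2\phi_2)>0$.

If $\phi_1\neq0$, choose $b_1\ne0$ with $(2+\gamma J)b_1\phi_1$ purely imaginary, so that $\phi(\theta)=0$. The ratio $J/(2+\gamma J)=G_+(\mathrm i\omega)$ is not real. Hence one of the two signs of $b_1$ gives $\operatorname{Re}(Jb_1\phi_1)>0$. For small $|b_1|$ this term dominates in (12).

*Case $\phi_0>0$.* Normalize $\phi_0=1$. If $\phi_1\neq0$, there are two phases of $b_1$ for which $(2+\gamma J)b_1\phi_1$ has argument $\pm3\pi/4$. They give opposite values of $b_1^2$, so one of them satisfies $\operatorname{Re}(A_2b_1^2\phi_2)\ge0$. Fix that phase. If $\phi_1=0$, fix any phase satisfying this inequality.

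The constraint $\phi(\theta)=0$ now reads
$$\sqrt2(1+L)b_0=|2+\gamma J|\,|b_1\phi_1| .$$
Increase $|b_1|$ from zero, subject to this constraint, until $b_0=c^M$ or $b_0+|b_1|=k$. In the second event, Assumption 1 gives $|b_1|=k-b_0\ge\sqrt{2L}(c^M-b_0)$. Since $U(c^M)-U(b_0)=L(c^M-b_0)^2$, in both events
$$U(b_0)+\tfrac12|b_1|^2\ge U(c^M).$$

The constraint also bounds $|b_1\phi_1|$ independently of $\phi$. The third term of (12) therefore contributes $O(1/\omega)$, uniformly in $\phi$. Hence $\phi(H)\ge U(c^M)-O(1/\omega)>U(c)$ for large $\omega$. ∎

### A.7. Proof of Theorem 1

It suffices to treat $c<c^M$. Fix $\omega$ as in Lemma 4. We place an acyclic network of gates in front of a clock. In Steps 1 and 2 we design this network as if $s_\pm$ carried exactly $f^*$.

**Step 1: a ball of promises.** Apply the step (6) once to $s_\pm$. Up to a common term, it produces positive multiples of $\pm f^*$ and $\pm Gf^*$. Since $G_+(\mathrm i\omega)$ is not real, their mixtures give all small symmetric sinusoids of frequency $\omega$.

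Next consider gates with a common sojourn time whose exits have values $m\pm f$, for such sinusoids $f$. Their values are $m+\tau H$, where $H$ is given by (12) with $b_0=0$ and any small $b_1$. These functions $H$ include $0$. Their parts odd in $b_1$ span the first harmonics. Their even parts span the constants and the second harmonics. So finitely many of them affinely span $\mathcal P$, and the convex hull of these has an interior point.

Absorb that point into the common term, and fix a Euclidean norm on $\mathcal P$. We obtain $r_0>0$ such that every $w\in\mathcal P$ with $|w|\le r_0$ is the value of a lottery, up to the common term. All these lotteries have the same duration $D_0$. Neither $r_0$ nor $D_0$ depends on which clock is used.

**Step 2: the tree.** Apply Lemma 4 to the functionals $\langle w,\cdot\rangle$ and use compactness of the unit sphere. This gives $\sigma>0$ and finitely many unsaturated incentives such that, for every $w\ne0$, one of them satisfies
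$$\big\langle w,\ U(c)-H[\theta]\pm\theta/\eta\big\rangle\le-\sigma|w|\quad\text{for both signs}.\tag{13}$$

Build a binary tree of gates with sojourn time $\tau$ and $n_0=\lceil T/\tau\rceil$ levels. Its top gate is the root of the circuit. Assign to each gate a promise $w\in\mathcal P$ and an incentive $\theta$, starting from $w=0$ at the root.

- If $|w|\le r_0/2$, call the gate *central*, and use the constant incentive $\theta^c=(1+L)c$.
- Otherwise use an incentive satisfying (13).

The two children receive the promises
$$w^\pm=w+\tau\big(U(c)-H[\theta]\pm\theta/\eta\big).\tag{14}$$

For small $\tau$, all promises stay in the ball of radius $r_0$. At central gates the increments are $O(\tau)$. At the other gates,
$$|w^\pm|^2\le|w|^2-\tau\sigma r_0+O(\tau^2)\le|w|^2 .$$
Promises made at the last level are delivered by the lotteries of Step 1. Discarding the gates that cannot be reached from the root leaves a circuit.

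We now argue by backward induction on the level. Suppose the two exits of a gate have values $m+w^\pm$, where $m$ is common to their level. By (1), (14) and Lemma 2, the gate's incentive is the assigned $\theta$, and its value is $m+\tau U(c)+w$. So all promises are kept, and the policy at every central gate is constantly $c\mathbf 1$.

At central gates, (12) gives $H[\theta^c]=Nc\theta^c+U(c)$. The promise therefore changes by $\tau\theta^c(y/\eta-Nc)$. This has mean zero when all firms play $c$. By Kolmogorov's maximal inequality, a passage through the tree visits only central gates with probability $1-O(T\tau)$.

The mean time between exits to the root is $n_0\tau+D_0$ under every policy. By the renewal-reward theorem, the central gates have stationary mass at least
$$\big(1-O(T\tau)\big)\frac{T}{T+D_0}.$$
Choose $T$ large, and then $\tau$ small, so that this exceeds $1-\varepsilon/2$. The bound depends only on the policies at central gates, and it does so continuously. Hence there is $\varepsilon'\in(0,\varepsilon)$ such that every policy in the relatively open set
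$$\mathcal G=\{x\in E:\ \|x(s)-c\mathbf 1\|_\infty<\varepsilon'\text{ at all central gates}\}$$
gives the central gates mass greater than $1-\varepsilon$.

**Step 3: choosing the clock.** The network is now fixed, and its incentives depend on the clock only through the function carried by $s_\pm$. Apply Proposition 2(c), and then the continuity in Lemma 2 gate by gate. For some clock in the sequence, every complete solution with $h\ge\rho$ at all times stays in $\mathcal G$. Fix such a clock.

If $h\le\rho$ at all times, the clock's policies vanish by (b). The same induction then shows that all policies vanish.

Outside the clock, a gate's incentive depends only on the policies at subsequent gates. The Jacobian $DF_1(0)$ is therefore block triangular. The block of each gate outside the clock has the negative eigenvalues $-(1+L)/2$ and $-(2-\gamma)/2$. By (d), $0$ is hyperbolic and linearly unstable for the whole circuit.

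**Step 4: discounting, bias and noise.** Let $F=F_\delta+g$, extended to a Lipschitz field on the ambient space. Suppose $\delta\to1$ and $\|g\|_{C^1}\to0$. By Lemma 1, complete solutions of $F$ in $E$ have locally uniform subsequential limits, which are complete solutions of $F_1$.

Fix a small ball $\mathcal U$ around $0$. Arguing by contradiction, we find $\bar\delta$ and $\bar g$ such that every complete solution of $F$ in $E$ has three properties:

1. If $h(x(0))\ge\rho$, then $h(x(t))>\rho$ for $t\in[1,2]$.
2. If $h\ge\rho$ at all times, the solution stays in $\mathcal G$.
3. If $h\le\rho$ at all times, the solution stays in $\mathcal U$.

Take $\mathcal U$, $1-\bar\delta$ and $\bar g$ small enough. By Lemma 1 and the inverse function theorem, $F$ has a unique zero $x^g$ in $\mathcal U$, and this zero is linearly unstable.

For a complete solution in $\mathcal U$, the difference $d=x-x^g$ satisfies $\|\dot d-DF_1(0)d\|\le o(1)\|d\|$. Since $DF_1(0)$ is hyperbolic, variation of constants gives $\sup\|d\|\le o(1)\sup\|d\|$. So in case 3 the solution is constant at $x^g$.

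By Fact 1, the limit set $\mathcal L\subset E$ of $(x_n)$ is almost surely ICT for $F$. By property 1 and compactness, there is $\sigma'>0$ such that orbits in $\mathcal L$ starting in $\{h\ge\rho\}$ lie in $\{h\ge\rho+\sigma'\}$ at all times $t\ge1$. A chain with small jumps therefore cannot pass from $\{h>\rho\}$ to $\{h\le\rho\}$. Thus $\mathcal L$ lies entirely in one of these two sets.

In the second case $x_n\to x^g$, which has probability zero by Fact 2. In the first case $\mathcal L\subset\mathcal G$, so $x_n\in\mathcal G$ for all large $n$. ∎

### A.8. Proof of Proposition 3

Let $P$ be the transition matrix at $x=0$, and let $\|\cdot\|$ be the $L^2$ norm of its stationary distribution. The linearized critic satisfies $V_i=\beta Y_i+\delta PV_i$. By the Cauchy–Schwarz inequality,
$$\|V_i\|^2\le\big(\beta\|Y_i\|+\delta\|PV_i\|\big)^2\le\frac{\beta^2\|Y_i\|^2}{1-\delta^2}+\|PV_i\|^2 .$$

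At $x=0$ the signal has mean zero and variance one. The incentive is $\theta_i(s)=\delta\eta\operatorname{Cov}(V_i(s'),y\mid s)$, so
$$\|\theta_i\|^2\le\delta^2\eta^2\big(\|V_i\|^2-\|PV_i\|^2\big)\le\frac{\delta^2\eta^2\beta^2}{1-\delta^2}\|Y_i\|^2 .$$

An eigenvector of $DF_\delta(0)$ whose eigenvalue $z$ has $\operatorname{Re}z\ge0$ satisfies $Y(s)=G(z)\theta(s)$ in each state. Since $|G_\pm(z)|\le N-1$,
$$\sum_i\|Y_i\|^2\le(N-1)^2\sum_i\|\theta_i\|^2 .$$
Under the stated condition, the last two inequalities force $Y=0$. The eigenvector is then zero, a contradiction. Hence all eigenvalues have negative real part. ∎
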